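\documentclass[oneside,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\LS}{\text{LS}}
\newcommand{\CLS}{\text{CLS}}
\newcommand{\PCLS}{\text{PCLS}}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\en}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Leverage Scores Determine the Error of\\ Count-Sketched Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The count sketch, which has one nonzero entry per column, is the cheapest of the standard random projections. On some least-squares problems it is as accurate as a Gaussian sketch, and on others it breaks down. In this paper, we determine up to a constant factor, for every data matrix, how many rows a count sketch needs for partially-compressed least-squares. The answer is an explicit function of the leverage scores. It is linear in the number of columns $N$ whenever the scores are bounded away from one. The upper bound also holds for full compression and for ridge regression. As a consequence, an oblivious sketch with just \emph{two} nonzero entries per column solves every least-squares problem to relative error $\epsilon$ with $O(N/\epsilon^2)$ rows, the same order as a dense sketch. Such a sketch is not a subspace embedding. Our analysis instead follows the leverage scores as the rows are merged one at a time.
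\end{abstract}

\section{Introduction}

Random projection reduces a tall least-squares problem to a small one. Let $A\in\R^{M\times N}$ have full column rank, and let $x_\LS=\argmin_x\|Ax-b\|^2$. Given a random matrix $\Phi\in\R^{m\times M}$ with $\E[\Phi\tp\Phi]=I$, the \emph{fully compressed} and \emph{partially-compressed} estimators are
\begin{equation}\label{eq:models}
x_\CLS=\argmin_x\ \tfrac12\|\Phi(Ax-b)\|^2,\qquad
x_\PCLS=\argmin_x\ \tfrac12\|\Phi Ax\|^2-b\tp Ax .
\end{equation}
The second is the model of Becker, Kawas, Petrik and Ramamurthy~\cite{BKPR}, also known as the Hessian sketch~\cite{PW}.

The fastest projection in the experiments of~\cite{BKPR} is the count sketch, which adds each row of $A$, with a random sign, to one of $m$ random buckets. Their error bounds do not cover it. They found it accurate on incoherent matrices and much less accurate on semi-coherent ones, and they left open a precise explanation.

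Our main contribution is such an explanation, valid for all matrices. Let $\ell_1\ge\dots\ge\ell_M$ be the leverage scores of $A$. For $N^{-1/2}\le\epsilon\le\epsilon_0$, with $\epsilon_0$ a universal constant, the number of buckets needed for $x_\PCLS$ to have relative error $\epsilon$ is of order
\begin{equation}\label{eq:K}
K_\epsilon=\frac N{\epsilon^2}+\min_{k=0,1,2,\dots}\Big\{k^2+\frac1{\epsilon^2}\sum_{i>k}\frac{\ell_i}{(1-\ell_i)^2}\Big\}.
\end{equation}
The upper and lower bounds hold for each individual $A$, with the worst right-hand side for that $A$. The count sketch is therefore harmed only by scores close to \emph{one}. Scores equal to $0.9$, say, cost a constant factor.

This has a consequence for oblivious sketching in general. Listing every row twice halves every leverage score. Hence two nonzeros per column and $O(N/\epsilon^2)$ rows suffice for every matrix, in both models of \eqref{eq:models}. With one nonzero, order $N^2$ rows are needed in the worst case~\cite{NNlower}. For full compression, the order $N/\epsilon^2$ matches the dense random orthonormal sketch, which is minimax optimal~\cite{EW}.

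Table~\ref{tab:context} compares these results with earlier ones. The earlier bounds control the smallest singular value of the sketch on the range of $A$. With a linear number of rows, they require polylogarithmically many nonzeros per column~\cite{CDDR,Tropp}, or scores that tend to zero as $N$ grows~\cite{BDN,CFS}, or a sparsity pattern adapted to the scores (see, e.g.,~\cite{CDDR,Homog}). Constant sparsity works well in practice~\cite{CEMT}, but it does not keep the smallest singular value bounded below~\cite{HRT}. For two nonzeros this is easy to see. On a coordinate subspace the sketch is the signed incidence matrix of a sparse random graph, and long paths give singular values that tend to zero. Sparse maps of constant degree with random field coefficients are known to preserve \emph{rank}~\cite{CKL}, but this gives no error bound. Limit laws for count-sketched estimators with vanishing scores appear in~\cite{AAR}.

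\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Nonzeros per column & Matrices & Rows & Source\\
\midrule
1 & all & $O(N^2+N/\epsilon^2)$ & \cite{CW,MM,NN}\\
1 & $\ell_1\le 1/\mathrm{polylog}$ & $O(N/\epsilon^2)$ & \cite{CFS}\\
1 & each $A$ & $\Theta(K_\epsilon)$ & \textbf{new}: Theorems~\ref{thm:upper}, \ref{thm:lower}\\
\midrule
$O(1/\gamma)$ & all & $O(N^{1+\gamma}\log N+N/\epsilon^2)$ & \cite{NN,Cohen}\\
$\mathrm{polylog}(N)$ & all & $O(N/\epsilon^2)$ & \cite{CDDR,Tropp}\\
2 & all & $O(N/\epsilon^2)$ & \textbf{new}: Theorem~\ref{thm:two}\\
\bottomrule
\end{tabular}
\caption{Sketch sizes for relative error $\epsilon$ with constant probability. The earlier entries combine a singular value bound with the usual second-moment bound for sketched products. Our lower bound concerns partial compression.}\label{tab:context}
\end{table}

The proof of the upper bound has two parts. First, we build the sketch one row at a time and control a potential that penalizes scores near one. Rows that are still waiting are kept at half weight, and restoring their weight pays for the damage done by collisions. This use of a potential with built-in slack is inspired by the barrier method~\cite{BSS,SV}. Second, a leave-one-out argument, of a kind common in random matrix theory, compares the true error with the error seen through the sketch.

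Throughout, $c$ and $C$ are positive universal constants, and $x\lesssim y$ means $x\le Cy$.

\section{Count-Sketched Least-Squares}\label{sec:model}

Column $i$ of a count sketch has the single nonzero entry $\sigma_i$ in row $\pi(i)$. The signs $\sigma_i\in\{\pm1\}$ and the buckets $\pi(i)\in\{1,\dots,m\}$ are independent and uniform. Our upper bounds allow nonuniform buckets, provided that each $\pi(i)$ takes each value with probability at most $2/m$.

We also allow a ridge term $\frac\mu2\|x\|^2$ with $\mu\ge0$, added to the uncompressed problem and to both models. Put
\[
U=A(A\tp A+\mu I)^{-1/2},\qquad \Lambda=I-U\tp U\succeq0,\qquad G=U\tp\Phi\tp\Phi U+\Lambda .
\]
The rows of $U$ are $u_i$, and $\ell_i=\|u_i\|^2$ are the (ridge) leverage scores. When $\mu>0$, we replace $N$ in \eqref{eq:K} by $d=\max\{1,\sum_i\ell_i\}$.

Subtracting normal equations shows that, in both models, $(A\tp A+\mu I)^{1/2}(\hat x-x_\LS)$ equals
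\begin{equation}\label{eq:e}
e(w)=G^{-1}U\tp(\Phi\tp\Phi-I)\,w .
\end{equation}
Here $w=-Ax_\LS$ for partial compression and $w=b-Ax_\LS$ for full compression.

\subsection{The Effect of One Collision}

Assume $\mu>0$, so that $\Lambda\succ0$, and fix $w$. A \emph{configuration} is a finite list of rows $r\in\R^N$ with labels $w_r$. It defines
\[
G=\Lambda+\sum_r rr\tp,\quad H_{rs}=r\tp G^{-1}s,\quad \ell_r=H_{rr},\quad
\xi=\sum_r r\,w_r-U\tp w,\quad e=G^{-1}\xi .
\]
The rows of $\Phi U$ with labels $\Phi w$ give \eqref{eq:e}. Since $0\preceq H\prec I$,
\begin{equation}\label{eq:H}
\sum_{s\ne r}H_{rs}^2\le\ell_r(1-\ell_r),\qquad H_{rs}^2\le\ell_r\ell_s .
\end{equation}
To \emph{merge} two rows $u,z$ with sign $\sigma$ is to replace them by $z+\sigma u$, with label $w_z+\sigma w_u$. Primes denote quantities after the merge. We write
\[
\alpha=\ell_u,\quad\beta=\ell_z,\quad\gamma=H_{uz},\quad
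D=(1+\sigma\gamma)^2-\alpha\beta,\quad D_0=1-\alpha\beta\ge\max\{1-\alpha,1-\beta\}.
\]

\begin{lem}\label{lem:merge}
A merge has the following effects.
\begin{itemize}
\item[(i)] If $p=u\tp e-w_u$ and $q=z\tp e-w_z$, then
$u\tp(e'-e)=[(\alpha\beta-\sigma\gamma-\gamma^2)p-\sigma\alpha q]/D$.
\item[(ii)] Let $v\in\R^N$, $p=u\tp G^{-1}v$ and $q=z\tp G^{-1}v$. If $|\gamma|\le D_0/4$, then $D_0/2\le D\le2D_0$ and
\[
v\tp G'^{-1}v-v\tp G^{-1}v=-\frac{2\sigma pq}{D_0}+O\Big(\frac{\beta p^2+\alpha q^2}{D_0}\Big).
\]
\item[(iii)] The score $\ell'$ of the merged row satisfies $1-\ell'=[(1-\alpha)(1-\beta)-\gamma^2]/D$.
\end{itemize}
\end{lem}
\begin{proof}
We have $G'=G+\sigma(uz\tp+zu\tp)$ and $D=\det G'/\det G>0$. Let $p'=u\tp e'-w_u$ and $q'=z\tp e'-w_z$. The normal equations give $G(e'-e)=-\sigma(uq'+zp')$. Multiplying by $u\tp G^{-1}$ and $z\tp G^{-1}$ and solving,
\begin{equation}\label{eq:pq}
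p'=[(1+\sigma\gamma)p-\sigma\alpha q]/D,\qquad q'=[(1+\sigma\gamma)q-\sigma\beta p]/D .
\end{equation}
This proves (i). The same computation applies to $G^{-1}v$ with zero labels. It shows that the difference in (ii) equals
\[
-\sigma(pq'+qp')=[\beta p^2+\alpha q^2-2\sigma(1+\sigma\gamma)pq]/D .
\]
Now $D=D_0+2\sigma\gamma+\gamma^2$, so $(1+\sigma\gamma)/D=1/D_0+O(|\gamma|/D_0^2)$. Also $|\gamma|/D_0\le2\sqrt{\alpha\beta}$, by \eqref{eq:H} if $\alpha\beta\le\frac12$ and by hypothesis otherwise. This proves (ii). For (iii), apply \eqref{eq:pq} with $v=u$ and $v=z$ to get $\ell'=(\alpha+\beta+2\sigma\gamma+2\gamma^2-2\alpha\beta)/D$.
\end{proof}

The lemma indicates why the two models can behave differently. Suppose that only rows $i$ and $j$ collide and that $u_i\tp u_j=0$. Then $u_i\tp e=\ell_i(\pm w_j-\ell_jw_i)/(1-\ell_i\ell_j)$, and the denominator is small when both scores are near one. For full compression with $\mu=0$, the vector $w$ is the residual, which is small on such rows: $|w_i|\le\sqrt{1-\ell_i}\,\|w\|$. Partial compression has no such protection.

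\section{Approximation Error Bounds}\label{sec:errors}

For partial compression with $\mu=0$, the following is the error measure of~\cite{BKPR}.

\begin{defn}[Relative error]
With $\|x\|_\mu^2=\|Ax\|^2+\mu\|x\|^2$, let
\[
\err_\PCLS=\frac{\|x_\PCLS-x_\LS\|_\mu}{\|Ax_\LS\|},\qquad
\err_\CLS=\frac{\|x_\CLS-x_\LS\|_\mu}{\|b-Ax_\LS\|},
\]
where $0/0=0$. Both errors are infinite if $G$ is singular. A solution is \emph{$\epsilon$-optimal} if its error is at most $\epsilon$.
\end{defn}

For $\mu=0$, the bound $\err_\CLS\le\epsilon$ means $\|Ax_\CLS-b\|^2\le(1+\epsilon^2)\|Ax_\LS-b\|^2$. A count sketch can be singular with positive probability, so we truncate the squared error before averaging it.

\begin{thm}[Approximation Guarantee]\label{thm:upper}
For all $A$, $b$, $m$, $\mu\ge0$ and $\epsilon\in(0,1]$, and for both models,
\[
\Prb(\err>\epsilon)\ \le\ \E\min\{1,\err^2/\epsilon^2\}\ \le\ C\,K_\epsilon/m .
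\]
\end{thm}
The proof occupies Appendices~\ref{app:mass} and~\ref{app:upper}.

\begin{thm}[Matching Lower Bound]\label{thm:lower}
Let $\mu=0$, $N\ge2$ and $N^{-1/2}\le\epsilon\le1$. For every $A$ and every $m$,
\[
\sup_b\ \E\min\{1,\err_\PCLS^2/\epsilon^2\}\ \ge\ c\,\min\{1,K_\epsilon/m\}.
\]
\end{thm}
The proof is in Appendix~\ref{app:lower}.

Together, the theorems determine the sketch size. Theorem~\ref{thm:upper} shows that $m\ge CK_\epsilon/p$ gives an $\epsilon$-optimal solution with probability $1-p$. Conversely, let $c$ be the constant of Theorem~\ref{thm:lower}, let $\epsilon_0=\sqrt c/2$, and let $N^{-1/2}\le\epsilon\le\epsilon_0$. If $m\le\epsilon_0^2K_\epsilon$, then $m\le K_{\epsilon/\epsilon_0}$. Theorem~\ref{thm:lower} at accuracy $\epsilon/\epsilon_0$ then yields a vector $b$ with $\Prb(\err_\PCLS>\epsilon)\ge c/2$.

Formula \eqref{eq:K} is easy to evaluate in the cases of interest.
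\begin{itemize}
\item[(i)] Taking $k=2N$ gives $K_\epsilon\lesssim N^2+N/\epsilon^2$, the classical bound.
\item[(ii)] Taking $k=0$ gives $K_\epsilon\le2N/(\epsilon^2(1-\ell_1)^2)$. In addition, $\sqrt N/\epsilon$ rows with arbitrary scores can be tolerated at no cost in order.
\item[(iii)] In the semi-coherent matrices of~\cite{AMT}, which are used in~\cite{BKPR}, half of the columns are tiny perturbations of coordinate vectors. Thus $N/2$ scores are essentially one, and $K_\epsilon\gtrsim N^2$.
\item[(iv)] If $a_i$ is row $i$ of $A$, then $\ell_i\le\|a_i\|^2/(\|a_i\|^2+\mu)$. So $\mu\ge\max_i\|a_i\|^2$ gives $K_\epsilon\le5d/\epsilon^2$ for every matrix. This quantifies how regularization protects a count sketch.
\end{itemize}

\section{Efficient Compression with Two Nonzeros per Column}

Let $\Phi_1,\Phi_2$ be independent count sketches with $m/2$ rows each, and let $\Phi=\frac1{\sqrt2}\binom{\Phi_1}{\Phi_2}$. Up to scaling, forming $\Phi A$ takes two additions per nonzero entry of $A$.

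\begin{thm}\label{thm:two}
For this sketch and any $\epsilon\in(0,1]$, the following hold.
\begin{itemize}
\item[(i)] For all $A$, $b$ and $\mu\ge0$, both $x_\CLS$ and $x_\PCLS$ are $\epsilon$-optimal with probability at least $1-Cd/(\epsilon^2m)$, where $d\le N$.
\item[(ii)] Let $Y$ be any matrix with $M$ rows, and let $Y_n$ be its best rank-$n$ approximation. With probability at least $1-Cn/(\epsilon^2m)$, some matrix $\hat Y$ of rank at most $n$, with rows in the row space of $\Phi Y$, satisfies $\|Y-\hat Y\|_F^2\le(1+\epsilon^2)\|Y-Y_n\|_F^2$.
\end{itemize}
\end{thm}
\begin{proof}
(i) We duplicate rows, as in~\cite{CFS}. The data $\frac1{\sqrt2}\binom AA$ and $\frac1{\sqrt2}\binom bb$ define the same problem and have all scores at most $\frac12$. Hence $K_\epsilon\le5d/\epsilon^2$. Applying $\Phi$ to $(A,b)$ amounts to applying a count sketch to the duplicated data, with bucket probabilities at most $2/m$. Theorem~\ref{thm:upper} applies.

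(ii) We use the reduction of~\cite{Sarlos}. Let $U$ contain the top $n$ left singular vectors of $Y$, let $F=Y-Y_n$, and take $\hat Y=UG^{-1}U\tp\Phi\tp\Phi Y$. By (i), $G$ is invertible with the required probability. Then $\|Y-\hat Y\|_F^2=\|F\|_F^2+\|e(F)\|_F^2$. We may assume $\|F\|_F=1$. For a standard Gaussian vector $g$, inequality \eqref{eq:PZ} below gives
\[
\min\Big\{1,\frac{\|e(F)\|_F^2}{\epsilon^2}\Big\}
\lesssim\E_g\min\Big\{1,\frac{\|e(Fg)\|^2}{\epsilon^2}\Big\}
\le\E_g\,(1+\|Fg\|^2)\min\Big\{1,\frac{\|e(Fg)\|^2}{\epsilon^2\|Fg\|^2}\Big\}.
\]
Average over $\Phi$, and apply Theorem~\ref{thm:upper} as in (i) to the data $(U,Fg)$.
\end{proof}

\section{Conclusion}

We showed that the leverage scores determine, up to constants, the accuracy of partially-compressed least-squares with a count sketch. Only scores near one are harmful. A second nonzero per column removes them, and it gives the accuracy of a dense sketch up to a constant factor.

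We have not optimized the constants, and those produced by the proof are large. For full compression we prove only the upper bound. Our regularized bounds require a fixed $\mu$, so they do not directly cover the robust model of~\cite{BKPR}, whose effective ridge parameter depends on the sketch.

\appendix

\section{Leverage Scores of the Sketch}\label{app:mass}

In this appendix $\mu>0$. Write
\[
K=K_\epsilon,\qquad \kappa=\epsilon^2K\ge d,\qquad \eta^{-2}=\max\{4,\epsilon^2\sqrt K\}.
\]
Then $\eta\le\frac12$, $\eta^{-4}\lesssim\kappa$ and $\eta^4\kappa^2\le K$. To a row with score $\ell$ we assign
\[
\delta=1+\eta-\ell,\qquad X=\ell/\delta,\qquad W=W(\ell)=X+X^2=(1+\eta)\ell/\delta^2 .
\]
We call $W$ the \emph{mass} of the row and $Q=\sum_rW_r$ the mass of the configuration. The function $W$ is convex, and
\[
\ell/2\le W\le2\eta^{-2},\qquad \delta^{-3}\le \frac{dW}{d\ell}\le6\delta^{-3},\qquad \frac{d^2W}{d\ell^2}\lesssim\delta^{-4},\qquad\delta^{-2}\lesssim1+W .
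\]
A row is \emph{fragile} if $1-\ell<\eta$. A fragile row has $\delta<2\eta$ and $W\ge\eta^{-2}/8$. Any other row has $\delta\ge2\eta$ and $1-\ell\ge\delta/2$.

We record three facts.

\begin{itemize}
\item[(F1)] \emph{The original scores satisfy $\sum_iW(\ell_i)\lesssim\kappa$.} If $\eta=\frac12$, then $W\le6\ell$. Otherwise, let $k\le\sqrt K$ attain the minimum in \eqref{eq:K}. The first $k$ rows contribute at most $2k\eta^{-2}\le2\kappa$, and the others at most $2\kappa$.

\item[(F2)] \emph{Inserting or deleting one row changes the masses by $O(\eta^{-3})=O(\kappa)$ in total absolute value.} Indeed, deleting $r$ raises $\ell_s$ by $H_{rs}^2/(1-\ell_r)$, and these increments sum to at most one by \eqref{eq:H}.

\item[(F3)] Call $z$ \emph{bad} for $u$ if $|H_{uz}|>\delta_u/20$ or if both rows are fragile. \emph{There are $O(W_u(1+\eta^4Q))$ bad rows.} This follows from \eqref{eq:H} and the lower bound on the mass of a fragile row. If $z$ is not bad, then $D_0\ge\max\{\delta_u,\delta_z\}/2$ and $|\gamma|\le D_0/4$.
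\end{itemize}

Let $\Gamma_s=\sum_{r\ne s}H_{rs}^2/\delta_r^3$. By \eqref{eq:H},
\begin{equation}\label{eq:Gamma}
\Gamma_s\le\eta^{-3},\qquad\sum_{s\ne r}H_{rs}^2/\delta_r^3\le W_r,\qquad\sum_s\Gamma_s\le Q .
\end{equation}

\begin{lem}\label{lem:step}
Consider a configuration with $Q,\kappa\le m$. Merge a fixed row $u$ with a random row $z\neq u$, using an independent uniform sign $\sigma$. Suppose that each row is chosen with probability at most $2/m$. Then there are quantities $S_0,S_r\ge0$ and $T_0,T_r$, depending on $z$ but not on $\sigma$, with the following properties.
\begin{itemize}
\item[(i)] The merged row has mass at most $W_z+S_0+\sigma T_0$, where $\E S_0+\E T_0^2\lesssim W_u$.
\item[(ii)] Each row $r\ne u,z$ has $W_r'-W_r\le S_r+\sigma T_r$, where
\[
\E\sum_rS_r\lesssim\frac{Q+\kappa}m\,(W_u+\Gamma_u),\qquad\E\Big(\sum_r|T_r|\Big)^2\lesssim\kappa\,\Gamma_u .
\]
\end{itemize}
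\end{lem}

\begin{proof}
(i) First let $\alpha\ge1/100$, so that $W_u\gtrsim1$, and take $T_0=0$. If $u$ is fragile, take $S_0=2\eta^{-2}$. Otherwise, use this value only for the rows $z$ that are fragile or have $|\gamma|>\eta/4$. There are $O(\eta^2(Q+\kappa))$ of them, so they contribute $O(1)$ to $\E S_0$. For every other $z$, Lemma~\ref{lem:merge}(iii) gives $(1-\ell')^{-1}\lesssim\delta_u^{-1}+\delta_z^{-1}$. We can then take $S_0=C(1+W_u+W_z)$, which has mean $O(W_u)$.

Now let $\alpha<1/100$. Then $|\gamma|\le0.1$ and $D\ge0.8$, and Lemma~\ref{lem:merge}(iii) gives
\[
\ell'-\beta=\frac{\alpha(1-\beta)^2+(2-\beta)\gamma^2+2\sigma\gamma(1-\beta)}D
=\frac{2\sigma\gamma(1-\beta)}{D_0}+O(\alpha\delta_z^2+\gamma^2).
\]
If $\gamma^2\le\eta/100$, then $|\ell'-\beta|\le\delta_z/2$. Taylor's theorem allows $S_0=C(\alpha/\delta_z+\eta^{-3}\gamma^2)$ and $|T_0|\lesssim\eta^{-2}|\gamma|$. If $\gamma^2>\eta/100$, the same $S_0$ exceeds $2\eta^{-2}$, and we take $T_0=0$. Since $\E\gamma^2\le2\alpha/m$ and $\E\delta_z^{-1}\lesssim1$, the claim follows.

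(ii) If $z$ is bad for $u$, take $S_r=\max_\sigma|W_r'-W_r|$ and $T_r=0$. By (F2) and (F3), these $z$ contribute $O(W_u(Q+\kappa)/m)$. From now on, $z$ is not bad.

Say that $r$ is \emph{linked} to $s\neq r$ if $H_{rs}^2/\delta_r>\delta_s^2/400$. The number $n_s$ of rows linked to $s$ satisfies
\begin{equation}\label{eq:linked}
n_s\lesssim\sum_{r\ne s}\frac{H_{rs}^2}{\delta_r\delta_s^2}\le\sum_{r\ne s}H_{rs}^2(\delta_r^{-3}+\delta_s^{-3})\le\Gamma_s+W_s .
\end{equation}
Fix $r$ and put $x_s=H_{rs}^2/\delta_r$, so that $\sum_{s\ne r}x_s\le1$. Call $s\in\{u,z\}$ \emph{safe} if $s$ is not fragile, $|\gamma|\le\delta_s/20$, and $r$ is not linked to $s$. For fixed $r$, the number of unsafe $z$ is
\begin{equation}\label{eq:unsafe}
O(\eta^2Q+\eta^{-2})=O(\eta^2(Q+\kappa)).
\end{equation}

\emph{Case 1: neither row is safe.} Take $S_r=2\eta^{-2}$ and $T_r=0$. By \eqref{eq:unsafe}, the pairs $(r,z)$ with $r$ linked to $u$ contribute $O(n_u(Q+\kappa)/m)$. In any other pair, $u$ is fragile. As $z$ is not bad, it is not fragile and $|\gamma|\le\delta_u/20\le\delta_z/20$. So $r$ is linked to $z$. By \eqref{eq:Gamma} and \eqref{eq:linked} there are $O(Q)$ such pairs, and they contribute $O(\eta^{-2}Q/m)=O(W_uQ/m)$.

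\emph{Case 2: at least one row is safe.} Let $v=r/\sqrt{1+\eta}$ and $\hat G=G-vv\tp$. This is the matrix of the configuration in which $r$ is scaled by $\sqrt{\eta/(1+\eta)}$. The Sherman--Morrison formula gives $X_r=v\tp\hat G^{-1}v$, before and after the merge. In the scaled configuration, the quantities of Lemma~\ref{lem:merge}(ii) are
\[
\hat\alpha=\alpha+x_u,\quad\hat\beta=\beta+x_z,\quad\hat\gamma=\gamma+\frac{H_{ru}H_{rz}}{\delta_r},\quad
(p,q)=\frac{\sqrt{1+\eta}}{\delta_r}(H_{ru},H_{rz}).
\]
If $s$ is safe, then $\hat D_0\ge1-\ell_s-x_s\ge0.4\,\delta_s$ and $|\hat\gamma|\le\delta_s/10\le\hat D_0/4$. So the lemma applies.

The mass changes by $(1+2X_r)\Delta X_r+(\Delta X_r)^2$. By Cauchy--Schwarz, $p^2\le X_r\hat\alpha$ and $q^2\le X_r\hat\beta$. Hence $(\Delta X_r)^2\lesssim X_r(\hat\beta p^2+\hat\alpha q^2)/\hat D_0^2$, and we may take
\[
T_r=-\frac{2(1+2X_r)pq}{\hat D_0},\qquad S_r=C\,\frac{H_{ru}^2\omega_z+H_{rz}^2\omega_u}{\delta_r^3}.
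\]
Here $\omega_s=(\ell_s+x_s)/\delta_s^2$ if $s$ is safe, and $\omega_s=\eta^{-2}$ otherwise.

By \eqref{eq:unsafe}, $\sum_z\omega_z\lesssim Q+\kappa$ for each $r$. So the first part of $S_r$ contributes $O(\Gamma_u(Q+\kappa)/m)$. Since $z$ is not bad,
\[
\omega_u\lesssim W_u+\eta^{-2}x_u+\eta^{-2}\one\{r\text{ is linked to }u\}.
\]
By \eqref{eq:Gamma}, the second part therefore contributes $O((QW_u+\eta^{-2}\Gamma_u+\eta^{-4}n_u)/m)$. With \eqref{eq:linked}, this proves the bound on $\E\sum_rS_r$.

Finally, $\sum_r|T_r|\lesssim\eta^{-1}\sqrt{\Gamma_u\Gamma_z}$ by Cauchy--Schwarz, and $\E\Gamma_z\le2Q/m\le2$.
\end{proof}

\begin{lem}\label{lem:mass}
The mass of the configuration formed by the rows of $\Phi U$ satisfies $\E\min\{Q,m\}^2\lesssim\kappa^2$.
\end{lem}
\begin{proof}
Start with $m$ zero rows, the buckets, and with the \emph{waiting} rows $u_i/\sqrt2$. At step $i$, first replace $u_i/\sqrt2$ by $u=u_i$. Then merge $u$ into bucket $\pi(i)$ with sign $\sigma_i$. For a constant $C_1\ge4$, let
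\[
\Psi=\sum_{\text{buckets}}W_r+C_1\sum_{\text{waiting}}W_r .
\]
Initially $G\succeq I/2$, so the scores are at most $\ell_i$, and $\Psi\lesssim\kappa$ by (F1). At the end, $\Psi$ is the mass of $\Phi U$.

Consider one step, and let all symbols refer to the configuration just before the merge. The matrix at the start of the step was $G-uu\tp/2$. There, each row $r\ne u$ had score at least $\ell_r+H_{ru}^2/2$, and hence mass at least $W_r+H_{ru}^2/(2\delta_r^3)$. The row $u/\sqrt2$ had score $\alpha/(2-\alpha)$, so its value of $X$ was at least $X_u/2$ and its mass was at least $W_u/4$. In particular, $Q$ is at most the value of $\Psi$ at the start of the step.

Put $V=C_1W_u/4+\Gamma_u/2\lesssim\kappa$. Choose $C_1$ large, and then $c_0$ small. If $\Psi,\kappa\le c_0m$, Lemma~\ref{lem:step} gives
\[
\Delta\Psi\le-V+S+\sigma T,\qquad S\ge0,\quad\E S\le V/2,\quad\E T^2\lesssim\kappa V .
\]
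By (F2), also $\Delta\Psi+V\le C_2\kappa$. Thus $\Delta\Psi\le\zeta:=-V+\min\{S+\sigma T,C_2\kappa\}$. We have $\E\zeta\le-V/2$ and
\[
\E\zeta^2\lesssim V^2+\kappa\,\E S+\E T^2\lesssim\kappa V .
\]
For a large constant $C_3$, it follows that $(\Psi+C_3\kappa)^2$ is a supermartingale when stopped at the first time $\Psi>c_0m$. The final value of $\min\{Q,m\}$ is at most $1/c_0$ times the stopped value of $\Psi$. This proves the lemma when $\kappa\le c_0m$. Otherwise it is trivial.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two consequences of the Paley--Zygmund inequality $\Prb(Y\ge\E Y/2)\ge(\E Y)^2/(4\E Y^2)$. A positive semidefinite quadratic form $Y$ in independent signs or standard Gaussians has $\E Y^2\le3(\E Y)^2$. A polynomial $P$ of degree three in independent signs has $\E P^4\le9^3(\E P^2)^2$, by Bonami's lemma~\cite[Chapter~9]{OD}. Hence
\begin{equation}\label{eq:PZ}
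\Prb(Y\ge\E Y/2)\ge1/12,\qquad\Prb(P^2\ge\E P^2/2)\ge1/3000 .
\end{equation}

Let $\mu>0$ for now, and scale $w$ so that $\|w\|=1/\epsilon$. We must show that $\E\min\{1,\|e\|^2\}\lesssim K/m$. We may assume that $K/m$ is below a small constant. Then so are $\kappa/m$ and $\epsilon^{-2}/m$. Expanding in the signs gives
\begin{equation}\label{eq:second}
\E\|\xi\|^2\le4K/m,\qquad\operatorname{Var}(\epsilon^2\|\Phi w\|^2)\le4/m .
\end{equation}

The \emph{energy} of a configuration is $\en=1+e\tp Ge=1+\xi\tp G^{-1}\xi$. The symbols $G,e,\xi,\en,Q$ refer to the sketch.

The $i$th \emph{split} configuration is obtained by taking $u_i$ out of its bucket and keeping it as a separate row. We denote its quantities by $G_i,e_i,\xi_i,\en_i,Q_i$, and the score of $u_i$ in it by $\alpha_i$. It is independent of $(\pi(i),\sigma_i)$, and one merge turns it into the sketch. Since $(z+\sigma u)(z+\sigma u)\tp\preceq2zz\tp+2uu\tp$, we have $G_i\succeq G/2$. By (F2), $|Q_i-Q|\lesssim\kappa$. Lemma~\ref{lem:mass} therefore also holds for $Q_i$.

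\paragraph{Step 1: most buckets are light.}
Let $z$ be a bucket of the sketch or of a split configuration, and write $j\in z$ for its members. Define
\[
t_z=\sum_{j\in z}u_j\tp(G-zz\tp)^{-1}u_j,\qquad\widetilde W(t)=W\big(t/(1+t)\big),
\]
using the matrix $G$ of that configuration. The function $\widetilde W$ is increasing, satisfies $\widetilde W(t/2)\ge\widetilde W(t)/4$, and is comparable to $t$ on $[0,1]$.

Condition on everything except the signs in $z$. Then $\ell_z/(1-\ell_z)=z\tp(G-zz\tp)^{-1}z$ is a positive semidefinite form with mean $t_z$. By \eqref{eq:PZ}, the conditional mean of $W_z$ is at least $\widetilde W(t_z)/48$. By (F2), these signs affect $Q$ by only $O(\kappa)$. Summing over $z$ and using Lemma~\ref{lem:mass},
\begin{equation}\label{eq:t}
\E\Big[\one\{Q\le m\}(Q+\kappa)\sum_z\widetilde W(t_z)\Big]\lesssim\E\big[\one\{Q\le2m\}(Q+\kappa)Q\big]\lesssim\kappa^2 .
\end{equation}
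This holds for the sketch and for each split configuration.

Fix $\theta=10^{-5}$. Define the event $\Omega$ in the sketch, and the event $\Omega_i$ in the $i$th split configuration, by
\begin{align*}
\Omega&=\Big\{Q\le\tfrac m{200},\ \ \|\Phi w\|^2\le2\epsilon^{-2},\ \ \#\{z:t_z>\theta\epsilon^2/2\}\le\tfrac m{50}\Big\},\\
\Omega_i&=\Big\{Q_i\le\tfrac m{100},\ \ \textstyle\sum_rw_r^2\le7\epsilon^{-2},\ \ \#\{z:t_z>\theta\epsilon^2\}\le\tfrac m{25}\Big\}.
\end{align*}
Lemma~\ref{lem:mass}, \eqref{eq:second} and \eqref{eq:t} give $\Prb(\Omega^c)\lesssim K/m$. Splitting at most doubles $t_z$ for each bucket that is not split. Hence $\Omega\subset\Omega_i$ for all $i$.

Call a bucket $z$ of a split configuration \emph{light} if
\begin{equation}\label{eq:light}
t_z\le\theta\epsilon^2,\qquad\sum_{j\in z}w_j^2\le1,\qquad w_z^2\le1,\qquad\ell_z\le\tfrac12 .
\end{equation}
On $\Omega_i$, at most $m/4$ buckets are not light. So, given a split configuration in $\Omega_i$, bucket $\pi(i)$ is light with probability at least $\frac12$.

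\paragraph{Step 2: the total mass of the split rows.}
Let $B$ be the set of members of a bucket $z_B$ of the sketch. Put
\[
G^\circ=G-z_Bz_B\tp,\qquad R=\big(u_j\tp(G^\circ)^{-1}u_k\big)_{j,k\in B},\qquad
\tau_i=\sum_{j\in B\setminus i}u_j\tp(G^\circ+u_iu_i\tp)^{-1}u_j .
\]
Then $\tr R=t_{z_B}$, and $\tau_i$ is the value of $t$ for bucket $\pi(i)$ in the $i$th split configuration. Let $B_*$ be the set of $i\in B$ for which that bucket satisfies the first two conditions in \eqref{eq:light}. None of $R$, $\tau_i$ and $B_*$ depends on the signs in $B$.

Since $G^\circ+u_iu_i\tp\preceq(1+R_{ii})G^\circ$,
\begin{equation}\label{eq:trace}
\tr R-R_{ii}\le\tau_i(1+R_{ii}).
\end{equation}
If $B_*$ has at least two elements, adding \eqref{eq:trace} for two of them gives $\tr R\le2\theta(1+\tr R)$, so $\tr R\le1$. In all cases, therefore, $\sum_{i\in B_*}\widetilde W(R_{ii})\lesssim\widetilde W(\tr R)$.

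Also $\alpha_i/(1-\alpha_i)\le R_{ii}$, so $W(\alpha_i)\le\widetilde W(R_{ii})$. Inserting the indicator that $\pi(i)$ is light costs a factor of two. Grouping the rows by bucket and applying \eqref{eq:t}, we obtain
\begin{equation}\label{eq:split}
\sum_i\E\big[\one_{\Omega_i}(Q_i+\kappa)W(\alpha_i)\big]\lesssim\kappa^2,
\quad\text{and hence}\quad\sum_i\E\big[\one_{\Omega_i}W(\alpha_i)\big]\lesssim\kappa .
\end{equation}

\paragraph{Step 3: from the sketch to the split configurations.}
In the $i$th split configuration, let $z$ be bucket $\pi(i)$, and use the notation of Lemma~\ref{lem:merge}(i) with $u=u_i$. Let $\Omega^*\subset\Omega$ be the event that, for every $i$, the row $z$ is not bad for $u_i$ and $\alpha_iw_z^2+\beta w_i^2\le1$. By (F3), Markov's inequality and \eqref{eq:split},
\[
\Prb(\Omega\setminus\Omega^*)\lesssim\frac1m\sum_i\E\,\one_{\Omega_i}\Big[W(\alpha_i)(1+\eta^4Q_i)+\frac{\alpha_i}{\epsilon^2}+Q_iw_i^2\Big]
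\lesssim\frac{\eta^4\kappa^2+\kappa/\epsilon^2}m\lesssim\frac Km .
\]

On $\Omega^*$ we have $\en_i\lesssim\en$, because $\xi_i=\xi-\sigma_i(u_iw_z+zw_i)$ and $G_i\succeq G/2$. Put $y_i=u_i\tp e_i$. Lemma~\ref{lem:merge}(i) and (F3) give, on $\Omega^*$,
\[
(u_i\tp e)^2\lesssim y_i^2+W_z(y_i^2+w_i^2)+W(\alpha_i)\,q^2 .
\]
On $\Omega_i$, the mean of $W_z$ over $\pi(i)$ is at most $2Q_i/m\le1$. The mean of $q^2$ is $O(\epsilon^{-2}\en_i/m)$. Using \eqref{eq:split} again,
\begin{equation}\label{eq:step3}
\E\Big[\one_{\Omega^*}\frac{\|Ue\|^2}{\en}\Big]\lesssim\sum_i\E\Big[\one_{\Omega_i}\frac{y_i^2}{\en_i}\Big]+\frac Km .
\end{equation}

\paragraph{Step 4: back to the sketch.}
We claim that
\begin{equation}\label{eq:step4}
\sum_i\E\Big[\one_{\Omega_i}\frac{y_i^2}{\en_i}\Big]\lesssim\E\frac{e\tp Ge}{\en}+\frac Km .
\end{equation}
At the cost of a factor of two, restrict the $i$th term to the event that $z$ is light. Delete $z$ from the split configuration. The result has matrix $G^\circ+u_iu_i\tp\succeq G_i/2$, and we denote its quantities by $y_i^\circ$ and $\en_i^\circ$. They do not depend on the signs in $B$. By \eqref{eq:light},
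\[
\en_i^\circ\lesssim\en_i,\qquad|y_i^\circ-y_i|=|\gamma q|/(1-\beta)\le2\sqrt{\alpha_i}\,|q| .
\]

Let $e^\circ$ be the solution of the configuration with all of $B$ deleted, and let $g_j=u_j\tp e^\circ$ for $j\in B$. Write $\sigma$ and $w_B$ for the vectors of signs and labels in $B$. The Sherman--Morrison formula gives $(1+R_{ii})y_i^\circ=g_i+R_{ii}w_i$ and
\[
P(\sigma):=(1+\sigma\tp R\sigma)\,z_B\tp e=\sigma\tp g+(\sigma\tp R\sigma)(\sigma\tp w_B).
\]
The coefficient of $\sigma_i$ in the multilinear expansion of this cubic polynomial is
\[
F_i=(1+R_{ii})y_i^\circ+(\tr R-R_{ii})w_i+2\sum_{j\in B\setminus i}R_{ij}w_j .
\]
Note that $R_{ij}/(1+R_{ii})=u_i\tp(G^\circ+u_iu_i\tp)^{-1}u_j$. By \eqref{eq:trace} and Cauchy--Schwarz, when $z$ is light,
\[
\frac{y_i^2}{\en_i}\lesssim\frac{F_i^2}{(1+\tr R)^2\en_i^\circ}+\min\{t_z,1\}\,w_i^2+\frac{\alpha_i}{\en_i}\Big(q^2+\sum_{j\in z}w_j^2\Big).
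\]
Average the last two terms over $\pi(i)$ and sum over $i$. They contribute $O(K/m)$, by \eqref{eq:t} and \eqref{eq:split} respectively. It remains to prove, for each bucket with $B_*\neq\emptyset$,
\begin{equation}\label{eq:bucket}
\sum_{i\in B_*}\frac{F_i^2}{(1+\tr R)^2\en_i^\circ}\lesssim\E_\sigma\frac{(z_B\tp e)^2}{\en}.
\end{equation}

Let $i$ minimize $\en_i^\circ$ over $B_*$. By Bessel's inequality, the left side is at most $\E_\sigma P^2/((1+\tr R)^2\en_i^\circ)$. Write $z=z_B-\sigma_iu_i$ and $L=G^\circ+u_iu_i\tp$. By \eqref{eq:PZ} and Markov's inequality, with probability at least $1/6000$ over $\sigma$,
\[
P^2\ge\E_\sigma P^2/2,\qquad\sigma\tp R\sigma\le C\tr R,\qquad w_z^2\le C,\qquad z\tp L^{-1}z\le\epsilon^2/4 .
\]
The last condition fails with probability at most $4\theta$, which explains the choice of $\theta$.

On this event, the triangle inequality gives
\[
\sqrt{x\tp Gx}\ge\sqrt{x\tp Lx}-|z\tp x|\ge\tfrac12\sqrt{x\tp Lx}\quad\text{for all }x .
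\]
Moreover, $\xi$ differs from its value in the configuration defining $\en_i^\circ$ by $zw_z+\sigma_i(u_iw_z+zw_i)$. This vector has $L^{-1}$-norm $O(1)$. Hence $\en\lesssim\en_i^\circ$ on the event, and \eqref{eq:bucket} follows. Summing over the buckets proves \eqref{eq:step4}.

\paragraph{Step 5: conclusion.}
Let $I_1=\E[\one_{\Omega^*}\|e\|^2/\en]$ and $I_2=\E[e\tp Ge/\en]$, both finite. We have $\|e\|^2=\|Ue\|^2+e\tp\Lambda e$ and $\Lambda\preceq G$. So \eqref{eq:step3} and \eqref{eq:step4} give
\[
I_1\lesssim I_2+K/m .
\]
On the other hand, $e\tp Ge\le\|e\|\|\xi\|$ and $e\tp Ge\le\en$. By \eqref{eq:second},
\[
I_2\lesssim K/m+\sqrt{I_1K/m}.
\]
Therefore $I_1,I_2\lesssim K/m$. Considering separately the cases $\en\le2$ and $\en>2$,
\[
\E\min\{1,\|e\|^2\}\le\Prb\big((\Omega^*)^c\big)+2I_1+2I_2\lesssim K/m .
\]

Finally, let $\mu\downarrow0$. The value of $K_\epsilon$ for $\mu>0$ is at most its value for $\mu=0$. When $\Phi A$ has full column rank, $e(w)$ converges to its unregularized value. It remains to bound the probability of rank deficiency. There are finitely many possible $\Phi$, so we can choose $v$ such that $A\tp Av$ lies outside the row space of every rank-deficient $\Phi A$. For $w$ proportional to $Av$, the norm $\|e(w)\|$ then diverges on all those outcomes. Their total probability is thus $O(K_\epsilon/m)$. \qed

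\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $\Lambda=0$ and $H=UU\tp$. Let $\mathcal R$ be the supremum in the theorem, and let $E=G^{-1}-I$. For $b=Uv$ we have $\err_\PCLS=\|Ev\|/\|v\|$. All norms involving $E$ are taken to be infinite when $G$ is singular.

Take $v$ Gaussian with a covariance $\Sigma$ of trace one. By \eqref{eq:PZ} and $\Prb(\|v\|^2>24)\le1/24$,
\begin{equation}\label{eq:prior}
\mathcal R\gtrsim\E\min\{1,\epsilon^{-2}\|E\Sigma^{1/2}\|_F^2\}.
\end{equation}
We also use the following consequence of Cauchy--Schwarz, valid for any random variable $S\ge0$:
\begin{equation}\label{eq:trunc}
\E\min\{1,S\}\ge\frac{(\E S)^2}{\E S+\E S^2}.
\end{equation}

\paragraph{The term $N/\epsilon^2$.}
If $m<N$, then $\mathcal R=1$. So let $m\ge N$, and put
\[
\Delta=G-I=\sum_{i\ne j}\one\{\pi(i)=\pi(j)\}\,\sigma_i\sigma_j\,u_iu_j\tp .
\]
Then $\E\tr\Delta^2=\frac1m\sum_{i\ne j}(\ell_i\ell_j+H_{ij}^2)$, which lies between $N^2/(2m)$ and $2N^2/m$.

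Expand $\E\tr\Delta^4$ and $\E(\tr\Delta^2)^2$. In a nonzero term, the four pairs $\{i,j\}$ form a multigraph with even degrees. This is a quadruple edge, two adjacent double edges, a four-cycle, or two disjoint double edges. The product of the four entries of $H$ in the term is at most the product of the scores of the vertices, in absolute value. The four types therefore contribute $O(N^2/m)$, $O(N^3/m^2)$, $O(N^4/m^3)$ and $O(N^4/m^2)$.

In $\tr\Delta^4$, a term of the last type has at least two entries of $H$ that join the two components. Write $|H_{ij}|=\rho_{ij}\sqrt{\ell_i\ell_j}$ with $\rho_{ij}\le1$, and bound the product of these two factors $\rho$ by the mean of their squares. Since $\sum_{i,j}H_{ij}^2=N$, the contribution improves to $O(N^3/m^2)$. Thus
\[
\E\tr\Delta^4\lesssim N^2/m,\qquad\E(\tr\Delta^2)^2\lesssim N^2/m+N^4/m^2 .
\]

Let $Y=\sum_l\min\{1,\lambda_l^2\}$, where $\lambda_l$ are the eigenvalues of $\Delta$. Applying \eqref{eq:trunc} to the square of a uniformly chosen eigenvalue gives $\E Y\gtrsim N^2/m$. Also $Y\le\tr\Delta^2$ and $Y\le4\|E\|_F^2$.

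Put $S=Y/(\epsilon^2N)$ and $\nu=N/(\epsilon^2m)$. Then $\E S$ is comparable to $\nu$. Since $\epsilon^2N\ge1$, we have $\E S^2\lesssim\nu+\nu^2$. By \eqref{eq:trunc} and \eqref{eq:prior} with $\Sigma=I/N$,
\[
\mathcal R\gtrsim\min\{1,\nu\}.
\]

\paragraph{Scores near one.}
By the last bound, we may assume that $m\ge8N$ and that $K=K_\epsilon$ exceeds a large multiple of $N/\epsilon^2$. Let
\[
k=\lfloor\sqrt K/4\rfloor,\qquad\omega_j=\min\Big\{k,\frac{\ell_j}{\epsilon^2(1-\ell_j)^2}\Big\},
\]
with $\omega_j=0$ for $j>M$. If $\omega_{2k}=k$, then $\sum_{j>k}\omega_j\ge k^2$. Otherwise \eqref{eq:K} gives $K\le N/\epsilon^2+4k^2+\sum_{j>2k}\omega_j$. In both cases $\sum_{j>k}\omega_j\gtrsim K$.

Call a row \emph{heavy} if its score is at least $0.99$. There are at most $2N$ heavy rows. The other rows contribute at most $10^4N/\epsilon^2$ to the last sum. So the set $J$ of heavy $j>k$ satisfies $\sum_{j\in J}\omega_j\gtrsim K$. In particular, rows $1,\dots,k$ are heavy.

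Fix $i\le k$ and $j\in J$. Condition on $\pi(i)=\pi(j)$ and on $\sigma_i,\sigma_j$. Let $y\in\R^M$ have $y_i=\sigma_i$, $y_j=-\sigma_j$ and no other nonzero entry, and let $x=U\tp y$. Since $\Phi y=0$, we have $\Phi Ux=-\Phi(I-H)y$. The conditional mean of $\|\Phi Ux\|^2$ is therefore at most $2\|(I-H)y\|^2\le8(1-\ell_j)$.

It follows that, with conditional probability at least $\frac14$, both $\|\Phi Ux\|^2\le16(1-\ell_j)$ and the bucket contains no third heavy row. Let $\chi_{ij}$ be the indicator that $i$ and $j$ collide and that these two properties hold.

We have $|u_i\tp x|\ge\ell_i-|H_{ij}|\ge0.98$, because $H_{ij}^2\le(1-\ell_i)(1-\ell_j)$. When $\chi_{ij}=1$,
\[
\|Eu_i\|\ge u_i\tp G^{-1}u_i-1\ge\frac{(u_i\tp x)^2}{\|\Phi Ux\|^2}-1\ge\frac1{20(1-\ell_j)}.
\]
For each $i$, at most one $\chi_{ij}$ is nonzero. Take $\Sigma$ proportional to $\sum_{i\le k}u_iu_i\tp$ in \eqref{eq:prior}. This gives
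\[
\mathcal R\gtrsim\E\min\{1,S\},\qquad S=\frac1k\sum_{i\le k}\sum_{j\in J}\chi_{ij}\,\omega_j .
\]
Let $\nu=\sum_{j\in J}\omega_j/m\gtrsim K/m$. Then $\nu/4\le\E S\le\nu$. Each $\chi_{ij}$ is bounded by its collision indicator, these indicators are pairwise independent, and $\omega_j\le k$. Hence $\E S^2\le\nu+\nu^2$. Now \eqref{eq:trunc} gives $\mathcal R\gtrsim\min\{1,K/m\}$. \qed

\end{document}
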